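# The Lasso Trade-off Holds in Finite Samples and for Every Differentiable Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Bogdan and Candès proved that, under an independent Gaussian design and linear sparsity, the Lasso cannot combine high power with a low false discovery proportion, and they found the limiting boundary between the two. We show that the same boundary constrains every $\ell_1$-penalized estimator with a nonnegative, differentiable convex loss, under any single-index response model. This covers logistic, Poisson, Cox and Huber regression. The result is nonasymptotic. It holds for all dimensions, sparsity levels and coefficient vectors, with an error of order $\sqrt{\log(np)/T}$, where $T$ is the number of true discoveries. For the Lasso it holds on the entire path and for arbitrary noise, and one coefficient vector attains the whole boundary within the same error. As an application, we determine the sample size the Lasso needs for approximate support recovery under sublinear sparsity.

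## 1. Introduction

An $\ell_1$ penalty is the usual way to turn a regression method into a variable selector. Given an $n\times p$ design $X$ and a convex loss $\ell$ built from the response, one computes
$$
\widehat\beta(\lambda)\in\operatorname*{argmin}_{b\in\mathbb R^p}\ \ell(Xb)+\lambda\|b\|_1 \tag{1.1}
$$
and reports the variables with nonzero coefficients. The Lasso is the case $\ell(f)=\frac12\|y-f\|^2$. The reported set is judged by its false discovery proportion (FDP) and its true positive proportion (TPP).

Su, Bogdan and Candès [10, Theorem 2.1] showed that these two measures conflict even when the columns of $X$ are independent and Gaussian. In their setting $y=X\beta+z$ with Gaussian or zero noise, $n/p\to\delta$, and the coefficients are drawn from a fixed square-integrable prior that is nonzero with probability $\epsilon$. They found a tight curve $q^\star$ such that, for fixed $\lambda_0,\eta>0$ and with probability tending to one,
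$$
\mathrm{FDP}(\lambda)\ge q^\star(\mathrm{TPP}(\lambda))-\eta\qquad\text{for all }\lambda\ge\lambda_0 .
$$
They also remarked, without proof, that penalized logistic regression has a similar defect. Their simulations suggested that $q^\star$ remains accurate for signals much sparser than their theory allows.

This leaves two questions. Can a well-chosen loss move the boundary? And is the boundary a feature of the proportional limit, or does it hold at every problem size?

We answer both. No differentiable convex loss crosses the Lasso boundary, whatever the link between the response and $X\beta$. The curve $q^\star$, evaluated at the actual ratios of the problem, is valid as soon as the number of true discoveries is large compared with $\log(np)$. The only constant in the error bound is absolute. For the Lasso we also remove the cutoff $\lambda_0$ and all distributional assumptions on the coefficients and the noise.

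## 2. The Trade-off Diagram for Convex Losses

### 2.1. The working model

The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$. We fix a subspace $\mathcal U\subset\mathbb R^p$ of dimension $r\ge1$, with orthonormal basis $U\in\mathbb R^{p\times r}$. The loss $\ell:\mathbb R^n\to[0,\infty)$ is a random, convex, differentiable function that is conditionally independent of $X$ given $XU$.

Variable $j$ is a *signal* if $\mu_j\neq0$ for some $\mu\in\mathcal U$, and a *null* otherwise. There are $k$ signals and $p_0=p-k\ge1$ nulls.

**Responses.** The main case is $r=1$ and $\mathcal U=\operatorname{span}(\beta)$, so that the signals form the support of $\beta$. The response may be any function of $X\beta$ and of independent noise. Larger $r$ covers multi-index models.

**Losses.** The loss need not match the response model, be strictly convex, or be a sum over observations. The squared, logistic, Huber and Cox losses have Lipschitz gradients. The Poisson loss, shifted to be nonnegative, is differentiable.

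**Dependent observations.** If $A$ is an $n\times n$ matrix independent of $X$, using the design $AX$ amounts to using the loss $\ell(A\,\cdot)$. Thus multivariate $t$ rows and serially correlated rows are covered by parts (a) and (b) of the theorem below.

### 2.2. Main result

Let $S(\lambda)$ be the support of a minimizer of (1.1). It contains $T(\lambda)$ signals and $V(\lambda)$ nulls, and
$$
\mathrm{TPP}=\frac Tk,\qquad \mathrm{FDP}=\frac{V}{(T+V)\vee1}.
$$
For $\alpha\ge0$ put
$$
F(\alpha)=2\Phi(-\alpha),\qquad \psi(\alpha)=\frac{2\alpha\phi(\alpha)}{1-F(\alpha)},\qquad c(\alpha)=1+\alpha^2+\psi(\alpha),
$$
with $\psi(0)=1$. For real $T\ge0$ and $0<V\le p_0$, define
$$
N(T,V)=(T+V)\,c(\alpha)-p\,\psi(\alpha),\qquad\text{where }p_0F(\alpha)=V .
$$
The *trade-off diagram* is the compact set
$$
\mathcal D_n=\{(0,0)\}\cup\Big\{(T,V):\ 0<\frac V{p_0}\le\frac Tk\le1,\ \ T+V\le n,\ \ N(T,V)\le n\Big\}.
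$$
Let $u^\star$ be the largest value of $T/k$ on $\mathcal D_n$. For $0<u\le u^\star$, let $q^\star(u)$ be the smallest value of $V/(T+V)$ on $\mathcal D_n$ subject to $T=uk$. Section 2.3 shows that this is the curve of [10] with $\delta=n/p$ and $\epsilon=k/p$. We compare pairs of counts using
$$
\operatorname{dist}\big((T,V),(T',V')\big)=|\sqrt T-\sqrt{T'}|+|\sqrt V-\sqrt{V'}| .
$$

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $L\ge r\log(np)$. Say that the trade-off holds at $\lambda>0$ if every minimizer of (1.1) obeys*
$$
\operatorname{dist}\big((T(\lambda),V(\lambda)),\ \mathcal D_n\big)\le C\sqrt L \tag{2.1}
$$
*and, whenever $\nu=2C\sqrt{L/T(\lambda)}$ is less than one,*
$$
(1-\nu)\,\mathrm{TPP}(\lambda)\le u^\star,\qquad \mathrm{FDP}(\lambda)\ge q^\star\big((1-\nu)\,\mathrm{TPP}(\lambda)\big)-\nu . \tag{2.2}
$$
*Under the working model, each of the following statements has probability at least $1-e^{-L}$.*

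*(a) For **any loss** and any given $\lambda>0$, which may depend on $\ell$, the trade-off holds at $\lambda$.*

*(b) For a **smooth loss**, whose gradient is $M$-Lipschitz, it holds simultaneously at all positive $\lambda\ge e^{-L}\sqrt{M\ell(0)}$.*

*(c) For the **Lasso** with $y=X\beta+z$, any fixed $\beta\ne0$ and any $z$ independent of $X$, it holds simultaneously at all $\lambda>0$.*

*(d) The boundary is **tight**. Take the Lasso with $z=0$ and $\beta=(2,4,\dots,2^k,0,\dots,0)$. For every $u\in(0,u^\star]$ there is a $\lambda>0$ with*
$$
\mathrm{TPP}(\lambda)\ge(1-\nu_u)u,\qquad \mathrm{FDP}(\lambda)\le q^\star(u)+\nu_u,\qquad \nu_u=2C\sqrt{L/(uk)} .
$$

Parts (b) and (c) allow any data-driven choice of $\lambda$ in the stated range. Part (a) does the same on a grid of $e^{L}$ values, by a union bound and a change of $C$.

*Remark 1.* The constraints defining $\mathcal D_n$ are closed and homogeneous in $(T,V,n,p,k)$. Conditioning on $\beta$ and passing to the limit in (c) therefore gives parts (a)–(c) of [10, Theorem 2.1], now over all $\lambda>0$. In that regime, at TPP bounded away from zero, one may take $\nu=O(\sqrt{\log p/p})$. A fixed $\nu$ gives an exponentially small failure probability.

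### 2.3. The boundary curve

Write $\eta_\alpha$ for soft thresholding at level $\alpha$. Its risk at the origin is
$$
R_0(\alpha)=2\big[(1+\alpha^2)\Phi(-\alpha)-\alpha\phi(\alpha)\big]=F(\alpha)c(\alpha)-\psi(\alpha).
$$
Hence
$$
N(T,V)=\big(T-kF(\alpha)\big)c(\alpha)+pR_0(\alpha). \tag{2.3}
$$
By Lemma A.3 below, $\mathcal D_n$ is star-shaped about the origin. So every $u\in(0,u^\star]$ occurs in it, and $q^\star$ is nondecreasing.

Fix such a $u$ and a point $(uk,p_0F(\alpha))\in\mathcal D_n$. As $t\to\infty$, $N(uk,p_0F(t))$ tends to infinity. The equation $N(uk,p_0F(t))=n$ thus has a largest root $t^\star(u)\ge\alpha$. Raising $\alpha$ to this root preserves the other constraints, so
$$
q^\star(u)=\frac{(1-\epsilon)F(t^\star(u))}{(1-\epsilon)F(t^\star(u))+\epsilon u}.
$$
Since $(1-F(t))c(t)=1+t^2-R_0(t)$, the equation for the root can be written as
$$
\frac{(1-\epsilon)R_0(t)+\epsilon(1+t^2)-\delta}{\epsilon\,[1+t^2-R_0(t)]}=\frac{1-u}{1-F(t)} .
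$$
These are the formulas of [10, Section 2.3].

### 2.4. An illustration: sublinear sparsity

Exact support recovery by the Lasso requires about $2k\log(p-k)$ observations [14]. Theorem 2.1 gives the sample size for approximate recovery, at the most favorable signal, to within $o(k)$.

**Corollary 2.2.** *Fix $u\in(0,1)$, $w\in\mathbb R$ and $\eta>0$. Suppose that $k/p\to0$, $k\ge(\log p)^4$ and*
$$
n=uk\Big(2\log\frac p{uk}-\log\log\frac p{uk}+w+o(1)\Big).
$$
*Put $q_w=1/\big(1+\sqrt{\pi/e}\ e^{w/2}\big)$. With probability tending to one, uniformly in $\beta$ and the noise, no point of the Lasso path has $\mathrm{TPP}\ge u$ and $\mathrm{FDP}\le q_w-\eta$. The same holds for smooth losses with $r=1$ and $\lambda\ge p^{-10}\sqrt{M\ell(0)}$. In the setting of Theorem 2.1(d), with probability tending to one, some point has $\mathrm{TPP}\ge u$ and $\mathrm{FDP}\le q_w+\eta$.*

The best possible FDP thus falls from one to zero along a logistic curve, over a range of sample sizes of order $k$.

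### 2.5. Sharpness

Part (d) shows that the boundary cannot be raised by more than the error term, for any $n$, $p$ and $k$. Up to that error, the noiseless Lasso with widely spread effect sizes is the best case among all the losses and response models we allow.

Differentiability cannot simply be dropped. Take $n=2p$, $y=X\beta$ and $\ell(f)=\|y-f\|$. For $\lambda<\sigma_{\min}(X)/\sqrt p$ the minimizer is $\beta$ itself, so $\mathrm{TPP}=1$ and $\mathrm{FDP}=0$ even under linear sparsity.

### 2.6. Techniques and comparison with other works

The closest results refine [10] within its own asymptotic model. Wang, Yang, Bu and Su [15] identified the full set of limiting (TPP, FDP) pairs for the Lasso. For $T>0$, the set $\mathcal D_n$ is their region written in counts. Wang, Yang and Su [16] showed that increasingly heterogeneous priors approach $q^\star$ along the path. The geometric coefficients in part (d) follow their idea, and our contribution there is the finite-sample statement.

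Nonasymptotic descriptions of the Lasso, including its sparsity, appear in [8, 5]. Their constants depend on model parameters such as the aspect ratio, the noise level and the range of $\lambda$. For logistic regression, Zhou and Claeskens [17] describe the limiting FDP as a function of power in a given model. To our knowledge, no earlier result gives a sharp boundary common to all differentiable convex losses, or one valid for all $(n,p,k)$.

That penalized estimators behave like thresholded Gaussian vectors is well known in the proportional regime [2, 11, 3]. We need this for support sizes, with no regularity constants. We use the auxiliary problem of Gordon [7] and of the convex Gaussian min-max theorem [12], but we compare the densities of the solutions rather than the optimal values.

Several ingredients of this comparison have precedents. It is a Kac–Rice calculation, a method applied to convex empirical risks in [1]. A joint density for the Lasso and its subgradient under fixed design appears in [18], and Panahi [9] compares zeros of Gaussian processes by interpolation. The first assertion of Lemma A.3(i) is the optimization step of [10], with a different proof.

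## 3. Why Doesn't the Loss Matter?

This section is informal and is not used in the proofs.

Let $v=-\nabla\ell(X\widehat\beta)$ be the generalized residual. After rescaling, $\widehat\beta$ resembles $\eta_\alpha(\mu+W)$, where $W$ is standard Gaussian and $\mu\in\mathcal U$. The loss determines $\mu$ and $\alpha$ in a complicated way, but one relation is the same for every loss:
$$
\|\eta_\alpha(\mu+W)-\mu\|\approx\frac{\|[H,Z]^\top v\|}{\|v\|}.
$$
Here $[H,Z]$ is an $n\times(r+1)$ standard Gaussian matrix. Whatever the direction of $v$, the right side is at most about $\sqrt n$. So the total risk of the soft-thresholding rule is at most about $n$.

Each strong signal uses $1+\alpha^2$ of this budget. Finding many signals therefore forces $\alpha$ to be small, and a fraction $F(\alpha)$ of the nulls then passes the threshold. The noiseless Lasso already uses the whole budget, so another loss has nothing to gain.

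## 4. Discussion

The curve $q^\star$ is a property of the $\ell_1$ penalty and the Gaussian design. It does not depend on least squares, on the linear model or on linear sparsity.

Some questions remain open. We have not tracked the constant $C$, and we do not know whether the factor $\log(np)$ is needed. For losses without a Lipschitz gradient, we obtain uniformity only over grids. The density comparison relies on Gaussianity and says nothing about other i.i.d. designs.

## Appendix A. Outline of the Proof

We work with the standard Gaussian matrix $G=\sqrt nX$ and put $Z=GU$ and $P=I-UU^\top$. This rescales $b$ and $\beta$ and multiplies $\lambda$ by $\sqrt n\ge1$. It therefore suffices to prove the theorem with $G$ in place of $X$.

The letter $C$ denotes absolute constants that may change from line to line. Since $L$ can be replaced by a constant multiple of itself, a failure probability of the form $C(np)^Ce^{-L/C}$ is enough. We set $K=C_0\sqrt{n+L}$ for a large absolute constant $C_0$.

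**Step 1.** At one value of $\lambda$, the counts are close to those of soft thresholding. For $\mu\in\mathcal U$, $\alpha>0$ and $W\sim\mathcal N(0,I_p)$, define
$$
\bar T=\sum_{j\text{ signal}}\mathbb P(|\mu_j+W_j|>\alpha),\qquad \bar V=p_0F(\alpha),\qquad \bar R=\mathbb E\|\eta_\alpha(\mu+W)-\mu\|^2 .
$$

**Lemma A.1.** *Fix $\lambda>0$, possibly depending on $\ell$. With probability at least $1-e^{-L}$, every minimizer either has $|S|\le2r$ or satisfies*
$$
\operatorname{dist}\big((T,V),(\bar T,\bar V)\big)\le C\sqrt L,\qquad \sqrt{\bar R}\le\sqrt n+C\sqrt L \tag{A.1}
$$
*for some $\mu\in\mathcal U$ and $0<\alpha\le C\sqrt{n+L}$. For the noiseless Lasso, one may also require $\sqrt{\bar R}\ge\sqrt n-C\sqrt L$.*

**Step 2.** A finite grid represents the path.

**Lemma A.2.** *In setting (b), or in setting (c) with $z$ fixed, there is a grid of at most $e^{CL}$ values of $\lambda$, random only through $\ell$, such that the following holds with probability at least $1-e^{-L}$. Every support in the stated range of $\lambda$ differs from a support at a grid point in at most $2r+4$ variables.*

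*In setting (c), on the same event, supports at consecutive grid points differ in at most $2r+4$ variables. The support is empty at the largest grid point and constant from the smallest one down to $0+$.*

**Step 3.** The remaining facts are deterministic.

**Lemma A.3.**

*(i) We have $\bar T/k\ge\bar V/p_0$ and $\bar R\ge N(\bar T,\bar V)$. If $\mu$ is a multiple of $(2,\dots,2^k,0,\dots,0)$ and $\alpha\le C\sqrt{n+L}$, then $\bar R\le N(\bar T+C'L,\bar V)$, where $C'$ depends only on $C$.*

*(ii) Let $(T,V)\in\mathcal D_m$ for a real $m>0$, and let $0<t\le1$. Then $(tT,tV)\in\mathcal D_m$. Moreover, $\mathcal D_{tm}$ contains a point $(T',tV)$ within distance $3(\sqrt m-\sqrt{tm})$ of $(T,V)$.*

*(iii) If $T\le k$ and $N(T,V)>T+V$, then $N(T,V')\ge N(T,V)$ for all $0<V'\le V$.*

The three lemmas are proved in Appendices B, C and D, and combined in Appendix E.

## Appendix B. One Value of $\lambda$

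We state three auxiliary lemmas, deduce Lemma A.1, and then prove them.

For a minimizer $b$, put $v=-\nabla\ell(Gb)$. Then $g=G^\top v/\lambda\in\partial\|b\|_1$, and the set $E=\{j:|g_j|=1\}$ contains $S$. Write $v^J$ for the residual of the problem with the columns in $J$ deleted.

**Lemma B.1.**

*(i) All minimizers have the same $v$. If one of them vanishes on $J$, then $v^J=v$.*

*(ii) Fix $\lambda$. Given $(\ell,Z,G_{J^c})$, the vector $G_J^\top v^J$ is Gaussian. Its covariance is $\|v^J\|^2$ times an orthogonal projection of rank at least $|J|-r$.*

*(iii) Almost surely, $|E|\le n$ for all $\lambda>0$. For fixed $\lambda$, almost surely $|E\setminus S|\le r$ for every minimizer.*

Next we perturb the problem. Let $\sigma\in(0,1)$ and $\ell_\sigma=\ell+\frac\sigma2\|\cdot\|^2$. The conjugate $\ell_\sigma^*$ is finite and has a Lipschitz gradient. Take standard Gaussian vectors $\zeta=(\zeta_1,\zeta_2)\in\mathbb R^{p+n}$, $W\in\mathbb R^p$ and $H\in\mathbb R^n$, independent of each other and of $(G,\ell)$. Consider
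$$
\min_b\ \ell_\sigma(Gb-\sigma\zeta_2)+\lambda\|b\|_1-\sigma\zeta_1^\top b. \tag{B.1}
$$
For $\omega=(x,v)\in\mathbb R^{p+n}$ put $b=\eta_1(x)$, $g=x-b$ and $h=Pb$. The map $x\mapsto(b,g)$ parametrizes the pairs with $g\in\partial\|b\|_1$. Define
$$
f_1(b,v)=v^\top Gh,\qquad f_2(b,v)=\|v\|\,W^\top h+\|h\|\,H^\top v,
$$
$$
\Psi_i(\omega)=\Big(\lambda g-UZ^\top v-\nabla_bf_i,\ \ ZU^\top b+\nabla_vf_i-\nabla\ell_\sigma^*(-v)\Big).
$$
The equation $\Psi_1=\sigma\zeta$ expresses the optimality conditions of (B.1). We consider $\Psi_2$ on the open set $\Omega=\{W^\top h>0,\ H^\top v<0\}$.

**Lemma B.2.** *For every Borel set $\mathcal B\subset\{h\ne0,\ v\ne0\}$,*
$$
\mathbb P\big(\sigma\zeta\in\Psi_1(\mathcal B)\big)\le\sqrt{4\pi(n+p)}\ \ \mathbb P\big(\sigma\zeta\in\Psi_2(\mathcal B\cap\Omega)\big)^{1/2}.
$$

**Lemma B.3.** *With probability at least $1-e^{-L}$, the following holds for all $\mu\in\mathcal U$, $\alpha\in(0,K]$ and $w$ with $\|w-W\|\le1/p$. The signal and null counts of $\eta_\alpha(\mu+w)$ are within distance $C\sqrt L$ of $(\bar T,\bar V)$, and $\|\eta_\alpha(\mu+w)-\mu\|$ is within $C\sqrt L$ of $\sqrt{\bar R}$.*

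**Proof of Lemma A.1.** Call a pair of counts *explained* if (A.1) holds for some admissible $\mu$ and $\alpha$. For the noiseless Lasso, we include the lower bound on $\bar R$ in this definition. Let $\mathcal B_\sigma$ be the set of $\omega$ with $h\ne0$ and $\|v\|\ge\sqrt\sigma$ for which the counts of $b$ are not explained.

*The auxiliary equation.* Suppose $\Psi_2(\omega)=\sigma\zeta$ with $\omega\in\Omega$ and $\|v\|\ge\sqrt\sigma$. Write $\hat v=v/\|v\|$ and $\hat h=h/\|h\|$, and set
$$
A=-H^\top\hat v>0,\qquad \alpha=\frac\lambda{\|v\|},\qquad \tau=\frac{\|h\|}A,\qquad w=W+\frac{\sigma\zeta_1}{\|v\|}.
$$
Dividing the first block of the equation by $\|v\|$ gives
$$
\alpha g+b/\tau=\mu+w,\qquad \mu=U\big(U^\top b/\tau+Z^\top\hat v-U^\top W\big)\in\mathcal U .
$$
Thus $b/\tau=\eta_\alpha(\mu+w)$. Also $b/\tau-\mu=A\hat h-UZ^\top\hat v+UU^\top W$, and $\hat h$ is orthogonal to $\mathcal U$. Hence
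$$
\Big|\,\|\eta_\alpha(\mu+w)-\mu\|-\|[H,Z]^\top\hat v\|\,\Big|\le\|U^\top W\|. \tag{B.2}
$$

With probability at least $1-Ce^{-L}$, three things hold: the event of Lemma B.3 occurs, $\|W\|_\infty+\|U^\top W\|\le C\sqrt L$, and all singular values of $[H,Z]$ are within $C\sqrt L$ of $\sqrt n$. In addition, $\|w-W\|\le\sqrt\sigma\|\zeta_1\|\le1/p$ with probability tending to one as $\sigma\to0$.

On these events, (B.2) gives $\|b/\tau-\mu\|\le\sqrt n+C\sqrt L$. At a coordinate with $b_j\ne0$ we have $b_j/\tau-\mu_j=w_j\mp\alpha$, so $\alpha\le K$. Lemma B.3 now yields (A.1).

For the noiseless Lasso, $\nabla\ell_\sigma^*(-v)=(y-v)/(1+\sigma)$ and $y$ lies in the column span of $Z$. The second block of the equation reads
$$
\Big(W^\top h+\frac{\|v\|}{1+\sigma}\Big)\hat v=\frac y{1+\sigma}-ZU^\top b-\|h\|H+\sigma\zeta_2 .
$$
Since $W^\top h>0$, the vector $\hat v$ is within $2\sqrt\sigma\|\zeta_2\|$ of the column span of $[H,Z]$. This distance is at most $1/n$ with probability tending to one. Then $\|[H,Z]^\top\hat v\|\ge\sqrt n-C\sqrt L$, and the lower bound on $\bar R$ follows from (B.2) and Lemma B.3.

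We have shown that $\limsup_{\sigma\to0}\mathbb P(\sigma\zeta\in\Psi_2(\mathcal B_\sigma\cap\Omega))\le Ce^{-L}$.

*Removing the perturbation.* Let $\sigma\to0$ along a sequence. By Lemma B.2 and Fatou's lemma, outside an event of probability $C\sqrt{n+p}\,e^{-L/2}$ there are arbitrarily small $\sigma$ with $\sigma\zeta\notin\Psi_1(\mathcal B_\sigma)$.

Because $\ell\ge0$, problem (B.1) has a minimizer $b^\sigma$ for small $\sigma$, and these minimizers are bounded. Each of their limit points minimizes the original objective. A differentiable convex function has a continuous gradient, so Lemma B.1(i) gives $v^\sigma\to v$ and $g^\sigma\to g$. For all small $\sigma$, the support $S^\sigma$ is therefore contained in $E$ and contains the support of some original minimizer. By Lemma B.1(iii), $|E\setminus S^\sigma|\le r$.

Suppose some original minimizer has $|S|>2r$. Then $v\ne0$, and for small $\sigma$ we have $\|v^\sigma\|\ge\sqrt\sigma$ and $|S^\sigma|>r$. The set of $\omega$ with more than $r$ nonzero coordinates in $b$ and with $h=0$ is Lebesgue null. Its image under the Lipschitz map $\Psi_1$ is null too, so almost surely $Pb^\sigma\ne0$.

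The counts of $S^\sigma$ are thus explained for some small $\sigma$. Every original support differs from $S^\sigma$ in at most $2r$ variables, which changes the distance by at most $C\sqrt L$. ∎

### B.1. Proofs of auxiliary lemmas

**Proof of Lemma B.1.** Let $b$ and $b'$ be minimizers, and let $v$ be the residual of $b$. Then
$$
\ell(Gb')-\ell(Gb)\ge-v^\top G(b'-b),\qquad \lambda\|b'\|_1-\lambda\|b\|_1\ge v^\top G(b'-b).
$$
The left sides sum to zero, so both are equalities. The tangent plane of $\ell$ at $Gb$ therefore touches $\ell$ at $Gb'$, and $\nabla\ell(Gb')=-v$. A minimizer vanishing on $J$ also solves the reduced problem. This proves (i).

In (ii), the conditioning fixes $v^J$ and constrains $G_J$ only through $G_JU_J$, where $U_J$ consists of the rows of $U$ indexed by $J$. The rows of $G_J$ remain independent Gaussian vectors. Their covariance is the projection onto $\ker U_J^\top$.

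For (iii), almost surely no vector has inner product $\pm1$ with $n+1$ columns of $G$, because $n$ of the columns and their signs determine it. If $J\subset E\setminus S$ has size $r+1$, then $G_J^\top v^J\in\{\pm\lambda\}^J$ by (i). This has probability zero by (ii). ∎

**Proof of Lemma B.2.** Condition on $(\ell,Z)$. This does not change the law of $GP$. Let $\varphi$ be the density of $\sigma\zeta$. For a locally Lipschitz map $\Psi$ and a Borel set $\mathcal A$, the area formula [6, Chapter 3] states that
$$
\mathbb E_\zeta\,\#\{\omega\in\mathcal A:\Psi(\omega)=\sigma\zeta\}=\int_{\mathcal A}\varphi(\Psi(\omega))\,|\det\Psi'(\omega)|\,d\omega . \tag{B.3}
$$
We compare the expected integrands for $\Psi_1$ and $\Psi_2$. Fix $\omega\in\mathcal B$ such that no $|x_j|$ equals one and $D=\nabla^2\ell^*_\sigma(-v)\succeq0$ exists. Almost every $\omega$ qualifies. Put $Q_1=P-\hat h\hat h^\top$ and $Q_2=I-\hat v\hat v^\top$.

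*Values.* In the first model, define the independent Gaussian variables
$$
\xi=\hat v^\top G\hat h,\qquad W_\perp=Q_1G^\top\hat v,\qquad H_\perp=Q_2G\hat h,\qquad \Gamma=Q_2GQ_1 .
$$
In the second, define the independent Gaussian variables
$$
A=-H^\top\hat v,\qquad B=W^\top\hat h,\qquad W_\perp=Q_1W,\qquad H_\perp=Q_2H,
$$
and put $\xi=B-A$. The pair $(W_\perp,H_\perp)$ has the same law in both models, and $\omega\in\Omega$ means $A,B>0$.

In either model let $\Gamma_0=\xi\hat v\hat h^\top+\hat vW_\perp^\top+H_\perp\hat h^\top$. Differentiation gives $\nabla_bf_i=\Gamma_0^\top v$ and $\nabla_vf_i=\Gamma_0b$. So $\Psi_1(\omega)$ and $\Psi_2(\omega)$ are the same function of $(\xi,W_\perp,H_\perp)$.

*Jacobians.* The mixed second derivative of $f_1$ is $GP=\Gamma_0+\Gamma$, and that of $f_2$ is $\Gamma_0$. With $\kappa=\|v\|/\|h\|$, we also have $\nabla_b^2f_2=-A\kappa Q_1$ and $\nabla_v^2f_2=B\kappa^{-1}Q_2$.

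Let $S$ be the support of $b$. For $j\notin S$, the derivative of $\Psi_i$ in $x_j$ is $\lambda$ times the $j$th basis vector. Therefore $\det\Psi_i'=\lambda^{p-|S|}\mathcal J_i$, where
$$
\mathcal J_1=\det\left[\mathcal M+\begin{pmatrix}0&-\Gamma_S^\top\\ \Gamma_S&0\end{pmatrix}\right],\qquad
\mathcal J_2=\det\left[\mathcal M+\begin{pmatrix}A\kappa(Q_1)_{SS}&0\\0&B\kappa^{-1}Q_2\end{pmatrix}\right],
$$
$$
\mathcal M=\begin{pmatrix}0&-Y^\top\\Y&D\end{pmatrix},\qquad Y=(ZU^\top+\Gamma_0)_S .
$$
A real matrix with positive semidefinite symmetric part has nonnegative principal minors. Hence $\mathcal J_1\ge0$, and $\mathcal J_2\ge0$ when $A,B>0$.

Choose orthonormal bases in the two blocks so that $(Q_1)_{SS}=\operatorname{diag}(a_i)$ and $Q_2=\operatorname{diag}(a'_j)$. In these bases $\Gamma_S$ has independent centered entries with variances $a_ia'_j$. For index sets $I$ and $J$ in the two blocks, let $\mathcal M_{I,J}\ge0$ be the principal minor of $\mathcal M$ obtained by deleting them. Put
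$$
d_m=\sum_{|I|=|J|=m}\mathcal M_{I,J}\prod_{i\in I}a_i\prod_{j\in J}a'_j\ \ge0 .
$$

Expand $\mathcal J_1$ as a sum of products of complementary minors of its two summands. A nonzero minor of the second summand is, up to sign, a product of two minors of $\Gamma_S$. Flipping the sign of a row or column shows that its mean is zero unless these two minors coincide. In that case it is a principal minor, equal to the square of an $m\times m$ minor of $\Gamma_S$, and its mean is $m!\prod_Ia_i\prod_Ja_j'$.

In the corresponding expansion of $\mathcal J_2$, all terms are nonnegative when $A,B>0$, and we keep those with $|I|=|J|$. We obtain
$$
\mathbb E_\Gamma\,\mathcal J_1=\sum_m m!\,d_m,\qquad \mathcal J_2\ge\sum_m(AB)^md_m\quad\text{if }A,B>0 . \tag{B.4}
$$

*Matching the two sums.* The map $(A,B)\mapsto(B-A,AB)$ is a bijection from $(0,\infty)^2$ to $\mathbb R\times(0,\infty)$ with Jacobian $A+B$. Also $A^2+B^2=(B-A)^2+2AB$. So for every measurable $\Theta\ge0$,
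$$
\sqrt{2\pi}\ \mathbb E\big[\Theta(B-A)(AB)^m(A+B)\mathbf 1_{A,B>0}\big]=m!\int\Theta(\xi)\phi(\xi)\,d\xi .
$$
Apply this to $\Theta=\varphi(\Psi_i(\omega))d_m$ with $(W_\perp,H_\perp)$ fixed, sum over $m$, and use (B.4). Since $A+B\le\|H\|+\|W\|$,
$$
\mathbb E\big[\varphi(\Psi_1)\det\Psi_1'\big]\le\sqrt{2\pi}\ \mathbb E\big[(\|H\|+\|W\|)\,\mathbf 1_{\omega\in\Omega}\,\varphi(\Psi_2)\det\Psi_2'\big]. \tag{B.5}
$$

*Counting solutions.* The solutions of $\Psi_2=\sigma\zeta$ in $\Omega$ correspond to the saddle points of
$$
\lambda\|b\|_1-v^\top ZU^\top b-f_2(b,v)-\ell_\sigma^*(-v)-\sigma\zeta_1^\top b+\sigma\zeta_2^\top v
$$
on $\{W^\top Pb>0\}\times\{H^\top v<0\}$. On this product of half-spaces the function is convex in $b$ and concave in $v$, so its saddle points form a convex set. The equation determines $g$ continuously from $(b,v)$. The set of solutions $\omega$ is therefore connected.

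A solution at which $\Psi_2'$ exists and is invertible is isolated, so there is at most one such solution. Only these contribute to the integral in (B.3). Integrating (B.5) over $\mathcal B$ and removing the conditioning gives
$$
\mathbb P\big(\sigma\zeta\in\Psi_1(\mathcal B)\big)\le\sqrt{2\pi}\ \mathbb E\big[(\|H\|+\|W\|)\,\mathbf 1\{\sigma\zeta\in\Psi_2(\mathcal B\cap\Omega)\}\big].
$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Lemma B.3.** First fix any vector $\mu'\in\mathbb R^p$ and any threshold, and take $w=W$. Each count is a sum of independent Bernoulli variables. By Bernstein's inequality, its square root is within $C\sqrt t$ of the square root of its mean, with probability at least $1-2e^{-t}$ for $t\ge1$. The error norm is 1-Lipschitz in $W$ and has variance at most one. Gaussian concentration puts it within $C\sqrt t$ of its root mean square with the same probability.

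Now work on the event $\|W\|_\infty\le K$. Clipping the coordinates of $\mu$ to $[-3K,3K]$ changes neither the counts nor the error vector. It changes $\bar T$ and $\bar R$ only through the events $|W_j|>2K$, hence by at most one.

Round the clipped coordinates down to multiples of $1/p$, and call the result $\mu'$. This vector is determined by the position of $\mu\in\mathcal U$ relative to at most $CKp^2$ hyperplanes. It therefore takes at most $(CKp^2)^r\le e^{CL}$ values. Here we used $r\log(1+L)\le r\log r+L\le2L$.

Choose multiples $\alpha^\pm$ of $1/p$, within $3/p$ of $\alpha$, with $\alpha^-\le\alpha-2/p$ and $\alpha^+\ge\alpha+2/p$. A negative threshold is taken to select everything. The counts at $(\mu,\alpha,w)$ lie between those at $(\mu',\alpha^+,W)$ and $(\mu',\alpha^-,W)$. The means of the latter are within $C$ of $\bar T$ and $\bar V$, because $\phi$ is bounded.

Each coordinate of $\eta_\alpha(\mu+w)-\mu$ is 1-Lipschitz in each of its three arguments. Passing to $(\mu',\alpha^+,W)$ thus changes the error norm and its root mean square by at most $C$. A union bound over the $e^{CL}$ choices of $(\mu',\alpha^\pm)$ finishes the proof. ∎

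## Appendix C. All Values of $\lambda$ at Once

Almost surely the Lasso solution is unique and continuous in $\lambda>0$ [13]. Call $\lambda$ a *knot* if $E\ne S$ there. Away from knots, the support and signs are locally constant.

**Lemma C.1.** *Fix $\beta$ and $z$. With probability at least $1-e^{-L}$, every knot satisfies $|\log(\lambda/\kappa)|<C(p+L)$ for some nonzero $\kappa\in\{\|z\|,|\beta_1|,\dots,|\beta_p|\}$.*

**Proof of Lemma A.2.** We work on the event $\max_j\|G_j\|\le K$.

*The grid.* In setting (b), put $\Lambda=\sqrt{M\ell(0)}$. Since $\ell\ge0$, we have $\|\nabla\ell(0)\|\le\sqrt2\Lambda$. If $\Lambda=0$, nothing is ever selected. Otherwise nothing is selected for $\lambda\ge2K\Lambda$, and we take $\mathcal I=[e^{-L}\Lambda,2K\Lambda]$.

In setting (c), let $\mathcal I$ be the closure of the union of the intervals in Lemma C.1, and work on the event of that lemma. The support is then constant on each component of $(0,\infty)\setminus\mathcal I$, including its positive endpoints.

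In both cases, cut $\mathcal I$ into at most $e^{CL}/\Delta$ closed *windows* whose endpoints have ratio at most $1+\Delta$. The endpoints form the grid. It remains to choose $\Delta<1$ so that supports within one window differ in at most $2r+4$ variables.

*Continuity of the residual.* Put $\theta^J(\lambda)=v^J(\lambda)/\lambda$ and $\gamma=e^L\sqrt\Delta$. We claim that for every $J$ and all $\lambda,\lambda'$ in one window,
$$
\|\theta^J(\lambda')-\theta^J(\lambda)\|\le\gamma\big(1+\|\theta^J(\lambda)\|\big). \tag{C.1}
$$
We drop the superscript and use primes for quantities at $\lambda'$. In setting (b), co-coercivity of $\nabla\ell$ and the bound $\lambda\|b\|_1\le\ell(0)$ give
$$
\frac{\|v-v'\|^2}M\le(\lambda'g'-\lambda g)^\top(b-b')\le(\lambda'-\lambda)\big(\|b\|_1-\|b'\|_1\big)\le\Delta\,\ell(0).
$$
Since $\theta'-\theta=(v'-v)/\lambda'+(\lambda/\lambda'-1)\theta$, this proves (C.1).

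In setting (c), $\theta$ minimizes $\frac\lambda2\|\theta\|^2-y^\top\theta$ over the polyhedron $\{\|G_{J^c}^\top\theta\|_\infty\le1\}$. Adding the two variational inequalities gives $\lambda'\|\theta'-\theta\|^2\le(\lambda-\lambda')\theta^\top(\theta'-\theta)$. Hence $\|\theta'-\theta\|\le\Delta\|\theta\|$, and (C.1) holds again.

*Leaving out $r+3$ variables.* Assume $3K\gamma\le1/2$. Let $\lambda$ and $\lambda'$ lie in a window with lower endpoint $\lambda_*$. Suppose a set $J$ of $r+3$ variables is selected by a minimizer at $\lambda$, while a minimizer at $\lambda'$ vanishes on $J$. Put $\theta_*=\theta^J(\lambda_*)$.

By Lemma B.1(i), $\theta^J(\lambda')=\theta^\varnothing(\lambda')$. Two applications of (C.1) give $\|\theta^\varnothing(\lambda)-\theta_*\|\le3\gamma(1+\|\theta_*\|)$. Therefore
$$
\big|\,|G_j^\top\theta_*|-1\,\big|\le3K\gamma\,(1+\|\theta_*\|)\qquad\text{for all }j\in J .
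$$
Together with $|G_j^\top\theta_*|\le K\|\theta_*\|$, this forces $1+\|\theta_*\|\le4K\|\theta_*\|$. So $G_J^\top\theta_*/\|\theta_*\|$ lies within $\rho=12K^2\gamma\sqrt{r+3}$ of one of the $2^{r+3}$ points of $\{\pm1/\|\theta_*\|\}^J$.

By Lemma B.1(ii), this vector conditionally has a three-dimensional projection with identity covariance. Each of the balls thus has probability at most $\rho^3$. Summing over windows, sets $J$ and signs gives at most
$$
e^{CL}\Delta^{-1}(2p)^{r+3}\rho^3\le e^{C_1L}\sqrt\Delta .
$$
Take $\Delta=e^{-C_2L}$ with $C_2$ large. Outside an event of probability $Ce^{-L}$, we then have $|S(\lambda)\setminus S(\lambda')|\le r+2$ for all $\lambda,\lambda'$ in a common window. ∎

### C.1. Proof of Lemma C.1

At a knot we have $|S|<|E|\le n$. Choose $j\in E\setminus S$. Let $\Pi$ project onto the orthogonal complement of the columns in $S$, and put $\theta_S=G_S(G_S^\top G_S)^{-1}g_S$. The optimality conditions give $v=\lambda\theta_S+\Pi y$. Hence $\lambda Y_2=Y_1$, where
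$$
Y_1=G_j^\top\Pi\,(z+G_{S^c}\beta_{S^c}),\qquad Y_2=g_j-G_j^\top\theta_S .
$$
There are at most $2p\,3^p$ choices of $(S,g_S,j,g_j)$. Fix one, and let $t\ge1$.

If $S$ is empty, then $|Y_2|=1$. Otherwise $\|\theta_S\|^2$ has the law of $|S|/\chi^2_{n-|S|+1}$. So $G_j^\top\theta_S$ is a Student variable with at least two degrees of freedom, multiplied by a constant in $[n^{-1/2},n^{1/2}]$. It follows that
$$
\mathbb P\big(\,|\log|Y_2|\,|>t\big)\le C\sqrt n\,e^{-t}.
$$

Let $\kappa=\max(\|z\|,\|\beta_{S^c}\|_\infty)$. If $\kappa=0$, then $Y_1=0$, and this choice almost surely yields no knot. Otherwise, with $d=n-|S|\ge1$,
$$
\mathbb E[Y_1^2\mid G_S]=\|\Pi z\|^2+d(d+2)\beta_j^2+d\sum_{i\notin S\cup\{j\}}\beta_i^2 .
$$
This is at most $Cn^2p\kappa^2$. By rotation invariance of $\Pi$, it is at least $e^{-t}\kappa^2$ except with probability $C\sqrt n\,e^{-t/2}$.

The Carbery–Wright inequality [4] states that a nonzero polynomial $Q$ of degree at most two in independent standard Gaussians satisfies $\mathbb P(|Q|\le a\sqrt{\mathbb EQ^2})\le C\sqrt a$ for all $a>0$. Use it conditionally on $G_S$ with $a=e^{-t/2}$, and use Markov's inequality for the upper tail. This gives
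$$
\mathbb P\big(\,|\log(|Y_1|/\kappa)|>t\big)\le Cnp\,e^{-t/4}.
$$
A union bound with $t=C(p+L)$ proves the lemma. ∎

## Appendix D. The Geometry of the Diagram

**Proof of Lemma A.3(i).** The first claim holds because $\mathbb P(|\mu_j+W_j|>\alpha)\ge F(\alpha)$. For $Y\sim\mathcal N(m,1)$ put
$$
x(m)=\mathbb P(|Y|>\alpha),\qquad \chi(m)=\mathbb E\big[Y^2\,\big|\,|Y|\le\alpha\big].
$$
Integration by parts gives $\chi(0)=1-\psi(\alpha)$. By Stein's risk formula,
$$
\begin{aligned}
\mathbb E(\eta_\alpha(Y)-m)^2&=1-2(1-x(m))+\mathbb E\min(Y^2,\alpha^2)\\
&=x(m)c(\alpha)-\psi(\alpha)+(1-x(m))(\chi(m)-\chi(0)).
\end{aligned}
$$
Summing over coordinates,
$$
\bar R=N(\bar T,\bar V)+\sum_j(1-x(\mu_j))\big(\chi(\mu_j)-\chi(0)\big). \tag{D.1}
$$
On $[0,\alpha]$, the density of $|Y|$ is proportional to $\phi(s)\cosh(ms)$, and $\cosh(ms)$ is nondecreasing in $s$. Therefore $\chi(0)\le\chi(m)\le\chi(0)\cosh(m\alpha)$. In particular, the sum in (D.1) is nonnegative.

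Now let $\mu$ be geometric. Take $K'=C''\sqrt{n+L}\ge\alpha$ large enough that $\Phi(-K')\le1/p$. A term of the sum with $|\mu_j|\le1/(pK')$ or $|\mu_j|\ge2K'$ is at most $\alpha^2/p$. There are at most $1+\log_2(2pK'^2)$ other terms, each at most $\alpha^2$. The sum is thus at most
$$
C'L\,c(\alpha)=N(\bar T+C'L,\bar V)-N(\bar T,\bar V).\qquad∎
$$

**Proof of Lemma A.3(ii).** The origin is trivial. Otherwise let $V=p_0F(\alpha)$ and $d=T-kF(\alpha)\ge0$, and define $\alpha'\ge\alpha$ by $F(\alpha')=tF(\alpha)$. The functions
$$
e^{\alpha^2/2}F(\alpha)=2\int_0^\infty\phi(s)e^{-\alpha s}\,ds,\qquad
\frac{R_0(\alpha)}{F(\alpha)}=\frac{\int_0^\infty s^2\phi(s)e^{-\alpha s}\,ds}{\int_0^\infty\phi(s)e^{-\alpha s}\,ds}
$$
are decreasing. Hence $\alpha'^2\le\alpha^2+2\log(1/t)$ and $R_0(\alpha')\le tR_0(\alpha)$. The identity $\psi=1-\chi(0)$ shows that $\psi$ is decreasing and that $c\ge2$. So
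$$
c(\alpha')\le c(\alpha)+2\log(1/t)\le c(\alpha)/t .
$$
By (2.3), $N(tT,tV)=td\,c(\alpha')+pR_0(\alpha')\le N(T,V)$. For $T'=t^2d+tkF(\alpha)\in[t^2T,tT]$, the same formula gives $N(T',tV)\le tN(T,V)$. The linear constraints are immediate in both cases.

Finally, since $T,V\le m$, the distance from $(T',tV)$ to $(T,V)$ is at most $(1-t)\sqrt m+(1-\sqrt t)\sqrt m\le3(1-\sqrt t)\sqrt m$. ∎

**Proof of Lemma A.3(iii).** Fix $T$, and regard $s=T+p_0F(\alpha)$ and $N=s(1+\alpha^2)-(p-s)\psi$ as functions of $\alpha$. From $\alpha F'=-(1-F)\psi$ and $\alpha\psi'=(2-c)\psi$ we get
$$
\alpha\,\frac{dN}{d\alpha}=2(N-s)+(k-T)\,\psi c .
$$
While $N>s$, the function $N$ increases and $s$ decreases. So once $N>s$, this inequality persists for all larger $\alpha$, and $N$ keeps increasing. ∎

## Appendix E. Proof of Theorem 2.1

**Parts (a)–(c).** Work on the event of Lemma A.1. If $|S|\le2r$, the counts are within $C\sqrt L$ of the origin, which belongs to $\mathcal D_n$.

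Otherwise, combine (A.1) with Lemma A.3(i) and the bound $T+V\le n$ from Lemma B.1. They show that $(\bar T,\bar V)\in\mathcal D_m$ with $\sqrt m=\sqrt n+C\sqrt L$. Lemma A.3(ii) with $t=n/m$ then gives (2.1). This proves (2.1) in part (a).

For (b) and (c), apply this conclusion at every point of the grid in Lemma A.2, with $L$ replaced by a large constant multiple of itself. In (c), condition on $z$ first. Changing $2r+4$ variables moves the counts by at most $C\sqrt L$, so (2.1) holds throughout the stated range.

It remains to deduce (2.2). The ratio $V/(T+V)$ is the squared sine of the polar angle of $(\sqrt T,\sqrt V)$, and $|\sin^2a-\sin^2a'|\le|\sin(a-a')|$. So for any two nonzero pairs,
$$
\Big|\frac V{T+V}-\frac{V_0}{T_0+V_0}\Big|\le\frac{\operatorname{dist}\big((T,V),(T_0,V_0)\big)}{\sqrt{T+V}} . \tag{E.1}
$$
Let $(T_0,V_0)\in\mathcal D_n$ be within $C\sqrt L=\nu\sqrt T/2$ of $(T,V)$. Then $(1-\nu)T\le T_0\le ku^\star$. By (E.1), $\mathrm{FDP}\ge q^\star(T_0/k)-\nu$. Since $q^\star$ is nondecreasing, (2.2) follows.

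**Part (d).** Here $r=1$. Traverse the grid of Lemma A.2 in decreasing order of $\lambda$. By Lemmas A.1, A.2 and A.3(i), there is a $\rho=C\sqrt L$ such that the following hold with probability at least $1-e^{-L}$.

- The counts start at $(0,0)$, and $\sqrt V$ moves by at most $\rho$ at each step.
- At each grid point, either $T+V\le\rho^2$, or $(T,V)$ is within distance $\rho$ of a pair $(\bar T,\bar V)$ with $N(\bar T+\rho^2,\bar V)\ge(\sqrt n-\rho)_+^2$.
- At the last grid point, $T=k$ or $T+V=n$.

To see the third point, note that the support and signs are constant for all smaller $\lambda$. In the notation of Section C.1, $G^\top(\theta_S+\Pi y/\lambda)$ stays bounded as $\lambda\to0$. Hence $G^\top\Pi y=0$, and $\|\Pi y\|^2=\beta^\top G^\top\Pi y=0$. Almost surely, $y$ lies in the span of $G_S$ only if $|S|\ge n$ or $S$ contains every signal.

Fix any $(T_0,V_0)\in\mathcal D_n$. We claim that some grid point satisfies
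$$
\sqrt T\ge\sqrt{T_0}-20\rho,\qquad \sqrt V\le\sqrt{V_0}+2\rho . \tag{E.2}
$$
If $\sqrt{T_0}\le20\rho$, the first point does. Otherwise put $n_1=(\sqrt n-6\rho)^2$ and $n_2=(\sqrt n-\rho)^2$. Lemma A.3(ii) gives a point $(T_1,V_1)\in\mathcal D_{n_1}$ with $0<V_1\le V_0$ and $\sqrt{T_1}\ge\sqrt{T_0}-18\rho$.

Call a grid point *early* if $\sqrt T\le\sqrt{T_1}-2\rho$. We show that every early point satisfies
$$
\sqrt V\le\sqrt{V_1}+\rho\qquad\text{or}\qquad\sqrt V\ge\sqrt{V_1}+4\rho . \tag{E.3}
$$
The first alternative holds if $T+V\le\rho^2$ or $\bar V\le V_1$. So suppose $\bar V>V_1$. Since $\bar T+\rho^2\le T_1$ and $N$ increases in its first argument,
$$
N(T_1,\bar V)\ge n_2>n_1\ge N(T_1,V_1).
$$
Lemma A.3(iii) then forces $T_1+\bar V\ge N(T_1,\bar V)\ge n_2$. As $T_1+V_1\le n_1$,
$$
\sqrt{\bar V}-\sqrt{V_1}\ge\sqrt{T_1+\bar V}-\sqrt{T_1+V_1}\ge5\rho ,
$$
which gives the second alternative.

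One step cannot cross the gap in (E.3). The first alternative therefore holds up to the first grid point that is not early. Such a point exists, since otherwise the last point would have $T<k$ and $\sqrt{T+V}\le\sqrt{n_1}+\rho<\sqrt n$. The first point that is not early satisfies (E.2).

Finally, take $(T_0,V_0)$ to be the boundary point with $T_0=uk$, and let the constant in the theorem satisfy $C\sqrt L\ge22\rho$. There is nothing to prove if $\nu_u\ge1$. Otherwise (E.2) gives $\mathrm{TPP}\ge(1-\nu_u)u$. The FDP is at most that of the pair $\big((\sqrt{T_0}-20\rho)^2,(\sqrt{V_0}+2\rho)^2\big)$, which is at most $q^\star(u)+\nu_u$ by (E.1). ∎

## Appendix F. Proof of Corollary 2.2

Put $a=\log(p/(uk))$ and $L=10\log(np)$. Eventually $n\le p$. So when $T\ge uk$, the errors in Theorem 2.1 are $O((\log p)^{-3/2})=o(1/a)$. By that theorem and the monotonicity of $q^\star$, it suffices to show that $u'\le u^\star$ eventually and $q^\star(u')\to q_w$ whenever $u'=u(1+o(1/a))$.

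Let $T=u'k$ and $V=xT$ for a fixed $x>0$. The Gaussian tail expansion applied to $p_0F(\alpha)=V$ gives
$$
\alpha^2=2a-\log a-\log\pi-2\log x+o(1).
$$
In (2.3) we have $kF(\alpha)c(\alpha)=O(Tak/p)=o(T)$ and $\psi(\alpha)\to0$. Also $pR_0(\alpha)=o(pF(\alpha))=o(T)$. Therefore
$$
\frac{N(T,V)-n}{T}\longrightarrow1-\log\pi-2\log x-w .
$$
The limit vanishes at $x_w=\sqrt{e/\pi}\,e^{-w/2}$.

If $x>x_w$, then eventually $(T,V)\in\mathcal D_n$, because the linear constraints also hold for large $p$. If $x<x_w$, then eventually $N(T,V)>n>T+V$, and Lemma A.3(iii) excludes this and every smaller value of $V$. Thus $u'\le u^\star$ eventually, and $q^\star(u')\to x_w/(1+x_w)=q_w$. ∎
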